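# Sharp Convergence Rates for Linearized Quadratically Constrained Quadratic Programs with Few Auxiliary Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Basu, Saha and Chatterjee replace an ellipsoidal constraint in $\mathbb R^n$ by $N$ tangent planes at low-discrepancy points and prove that the minimizers converge. We show that the worst-case rate of their method is exactly $N^{-1/(n-1)}$, and we determine how many variables a faster linearization needs. For all integers $n\ge2$ and $s,p\ge1$, the rate $N^{-1/s}$ requires exactly $n-1+\lceil (n-1)/s\rceil$ variables, and the rate $N^{-p}$ requires exactly $2p(n-1)$. The error bounds need no constraint qualification and do not depend on the objective. We also prove a lower bound that is stronger than face counting, and we find the asymptotic number of constraints needed when only $o(n)$ variables may be added.

## 1 Introduction

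We study the convex quadratically constrained quadratic program (QCQP)

$$
\mathcal P:\qquad \text{minimize } f(x)=(x-a)^TA(x-a)\quad\text{subject to}\quad (x-b)^TB(x-b)\le\tilde b,\quad x\in K. \tag{1}
$$

Here $x\in\mathbb R^n$, $n\ge2$, $\tilde b>0$, and $A,B$ are positive definite. The set $K$ is described by linear constraints, and we assume that (1) is feasible. Replacing the ellipsoid by a polyhedron turns (1) into a quadratic program (QP).

Basu, Saha and Chatterjee [2] do this with $N$ tangent planes placed at the images of a low-discrepancy net. Their aim is to keep the number of variables small. Their main theorem says that the minimizer of the QP tends to that of (1) as $N\to\infty$. They work out a rate only for the circle.

Earlier work covers two ends of the problem. In the original variables, the best Hausdorff error with $N$ facets has order $N^{-2/(n-1)}$ [4, 6], and non-adaptive methods attain it [9]. At the other end, Ben-Tal and Nemirovski [3] reach accuracy $\varepsilon$ with $O(n\log(1/\varepsilon))$ constraints and auxiliary variables; see also [10]. Their number of variables grows without bound as $\varepsilon\to0$. Using ordinary polygons in their "tower of variables" keeps it fixed at $2n-2$ [13, Corollary 1], and leads to the rate $N^{-1}$ for the minimizer. For lower bounds, Conforti, Di Summa and Faenza [5] bound the number of auxiliary variables by counting facets. The Upper Bound Theorem is applied to lifts of regular polygons in [7].

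We determine the trade-off between these ends.

* For every $n$ and every $\alpha\in\{\dots,\frac13,\frac12,1,2,3,\dots\}$, we find the exact number of variables needed for the rate $N^{-\alpha}$ (Theorem 1). In particular, every polynomial rate is available with a number of variables that does not grow with $N$.
* The algorithm of [2] has worst-case error of exact order $N^{-1/(n-1)}$ (Theorem 2).
* With $k\le n-2$ auxiliary variables, face counting allows the exponent $(k+1)/(n-1)$. We show that it is attainable if and only if $k+1$ divides $n-1$ (Theorems 1 and 3).
* For fixed accuracy and $k=o(n)$, we find the logarithmic asymptotics of the least number of constraints, including the leading constant (Theorem 4).

Our constructions extend the tower and the reflections of [3, 8]. Amenta and Ziegler [1] give planar shadows with the maximal order of vertices in each fixed dimension. Here we need shadows that are also nearly round, in every dimension $n$. We have not found Theorems 1, 3 and 4 in the literature, apart from the special cases above.

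Section 2 describes the approximations and Section 3 proves the rates. Section 4 compares the resulting schemes, and Section 5 states what remains open.

## 2 QCQP to QP Approximation

After the substitution $x\mapsto\tilde b^{-1/2}B^{1/2}(x-b)$, the ellipsoid is the unit ball $\mathbb B$. We measure all errors in these coordinates. An error $\varepsilon$ then corresponds to at most $\varepsilon\sqrt{\tilde b/\lambda_{\min}(B)}$ in the original ones. Throughout, $d=n-1$.

**Definition 1.** A *cover with $k$ auxiliary variables and $N$ constraints* is a bounded set
$$
\mathcal T=\{x\in\mathbb R^n: Gx+Hz\le h\ \text{ for some }z\in\mathbb R^k\}\supseteq\mathbb B,
$$
where the system has $N$ rows. Its *error* is $\varepsilon(\mathcal T)=\bigl(\max_{x\in\mathcal T}\|x\|^2-1\bigr)^{1/2}$.

Allowing equations would add nothing, since they can be used to eliminate auxiliary variables. Let $\mathcal P(\mathcal T)$ be (1) with $\mathbb B$ replaced by $\mathcal T$. It is a QP in $n+k$ variables. Write $x^*$ for the minimizer of $\mathcal P$, and $x^*(\mathcal T)$ for the unique $x$-part of a minimizer of $\mathcal P(\mathcal T)$.

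The first lemma identifies $\varepsilon(\mathcal T)$ as the exact worst-case error. It makes the segment argument of [2, Lemmas 3 and 4] quantitative.

**Lemma 1.** *Every instance satisfies $\|x^*(\mathcal T)-x^*\|\le\varepsilon(\mathcal T)$. For each $\mathcal T$ and $A$, equality holds for some $a$ and some hyperplane $K$. If the constraint $\|x\|^2\le1$ has a Lagrange multiplier $\lambda$, then also*
$$0\le f(x^*)-f(x^*(\mathcal T))\le\lambda\,\varepsilon(\mathcal T)^2 .$$

*Proof.* Put $\hat x=x^*(\mathcal T)$ and suppose $\hat x\ne x^*$. Since $f(\hat x)\le f(x^*)$, strict convexity gives $f<f(x^*)$ on the open segment between the two points. This segment lies in $K$, so it misses $\mathbb B$. Hence $\|x^*\|=1$ and $\langle x^*,\hat x-x^*\rangle\ge0$. It follows that $\|\hat x\|^2\ge1+\|\hat x-x^*\|^2$.

For equality, let $a$ be a point of $\mathcal T$ of largest norm, and let $K$ be a hyperplane through $a$ tangent to $\mathbb B$. Then $\hat x=a$ and $x^*$ is the point of tangency. The last claim follows from $f(x^*)\le f(\hat x)+\lambda(\|\hat x\|^2-1)$. ∎

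### 2.1 Sampling Scheme

We say that a finite set $U\subset\mathbb S^j$ has *mesh* $\kappa$ if
$$\max_{u\in U}\langle u,x\rangle\ge\|x\|/\sqrt{1+\kappa^2}\qquad\text{for all }x\in\mathbb R^{j+1}.$$
If every point of the sphere is within distance $\chi\le1$ of $U$, then $U$ has mesh $2\chi$. Indeed, the angle subtended by a chord of length $\chi$ has tangent at most $\chi/(1-\chi^2/2)$.

For $\kappa\le1$, a maximal $\kappa/2$-separated set therefore has mesh $\kappa$. The open balls of radius $\kappa/4$ around its points are disjoint and lie in the shell of radii $1\pm\kappa/4$. Comparing volumes gives
$$
|U|\le2(j+1)(1+4/\kappa)^j\le2(10/\kappa)^j. \tag{2}
$$

The points of [2] are obtained differently. A $(t,\ell,d)$-net in base $\eta$ consists of $N=\eta^\ell$ points of $[0,1)^d$, with $\eta^t$ points in every $\eta$-adic box of volume $\eta^t/N$. It is sent to $\mathbb S^d$ by the map $\Phi_d$, where
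$$
\Phi_1(y)=(\cos2\pi y,\sin2\pi y),\qquad \Phi_j(y,y_j)=(\sin\theta\,\Phi_{j-1}(y),\cos\theta),\quad\theta=\arccos(1-2y_j).
$$
For $d\ge3$ this map does not preserve measure, because it makes the last coordinate uniform. We therefore estimate the mesh directly.

**Lemma 2.** *The image of such a net has mesh $28\eta d\,(\eta^t/N)^{1/d}$ whenever this number is at most $2$.*

*Proof.* We claim that for $x\in\mathbb S^j$ and $0<h\le1$, some axis-parallel box of volume at least $(h/7)^j$ is mapped by $\Phi_j$ to within distance $jh$ of $x$. For $j=1$, take an interval of length $h/(2\pi)$.

For $j\ge2$, write $x=(\sin\theta\,x',\cos\theta)$. By symmetry assume $\theta\le\pi/2$, and set $r=\max(\sin\theta,h)\le1$. The angles in $[\theta,\theta+h]$ correspond to an interval of $y_j$ of length
$$\sin(\theta+h/2)\sin(h/2)\ge rh/7 .$$
Take its product with the box given by induction for $x'$ and $h/r$. The volume is at least $(h/7)^jr^{2-j}\ge(h/7)^j$. The image is within $h+(j-1)(h/r)\sin\theta\le jh$ of $x$. This proves the claim.

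A subinterval of $[0,1]$ of length $L$ contains an $\eta$-adic interval of length at least $L/(2\eta)$. For $j=d$ and $h=14\eta(\eta^t/N)^{1/d}$, the box thus contains an $\eta$-adic box of volume at least $\eta^t/N$, and hence a point of the net. So the image has mesh $2dh$. ∎

### 2.2 Folding the Plane

A reflection step in [3] halves an angle. The next system divides an angle by $M$ at the cost of two variables, however large $M$ is.

Let $M\ge4$ be even and $p\ge1$. Put $\varphi_i=2\pi/M^i$ and $e(\theta)=(\cos\theta,\sin\theta)$. Let $\Omega_i$ be the sector of polar angles $[0,\varphi_i]$, so that $\Omega_0=\mathbb R^2$. Given $y_0\in\mathbb R^2$ and $z\in\mathbb R$, introduce $y_1,\dots,y_{p-1}\in\mathbb R^2$ and require, for $j=0,\dots,M$,
$$
\begin{aligned}
&y_i\in\Omega_i,\qquad \langle y_{i-1},e(j\varphi_i)\rangle\le\langle y_i,e((j\bmod2)\varphi_i)\rangle\qquad(1\le i<p),\\
&\langle y_{p-1},e(j\varphi_p)\rangle\le z .
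\end{aligned}\tag{3}
$$
These are at most $p(M+3)$ linear inequalities.

**Lemma 3.** *System (3) is solvable if $z\ge\|y_0\|$. If it is solvable, then $z\ge\|y_0\|\cos(\pi/M^p)$.*

*Proof.* The map $\theta\mapsto\operatorname{dist}(\theta,2\varphi_i\mathbb Z)$ is well defined and 1-Lipschitz on $\mathbb R/2\pi\mathbb Z$, because $M$ is even. It takes values in $[0,\varphi_i]$ and sends $j\varphi_i$ to $(j\bmod2)\varphi_i$. Obtain $y_i$ by applying it to the polar angle of $y_{i-1}$, keeping the norm. Angles between vectors do not increase, so the first line of (3) holds. The second line holds if $z\ge\|y_0\|$.

Conversely, take a solution and let $1\le i<p$. Since $y_{i-1}\in\Omega_{i-1}$, we have
$$y_{i-1}=\sigma e(j\varphi_i)+\tau e((j+1)\varphi_i)$$
for some $0\le j<M$ and $\sigma,\tau\ge0$. Add the two corresponding inequalities with weights $\sigma,\tau$. This gives $\|y_{i-1}\|^2\le\langle y_i,w\rangle$, where $w$ combines $e(0)$ and $e(\varphi_i)$ with the same two weights. Thus $\|w\|=\|y_{i-1}\|$, and so $\|y_{i-1}\|\le\|y_i\|$. Finally, $y_{p-1}$ is within angle $\varphi_p/2$ of some $e(j\varphi_p)$. ∎

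### 2.3 The Algorithm

We now arrange these pieces in a tree. As in [3], the few nodes near the root are given higher accuracy.

**Algorithm 1.** The input consists of positive integers $q,s$ with $qs\ge d$, and accuracies $\kappa_0>0$ and $0<\kappa\le1$.

1. Form the binary tree on $1,\dots,q$ in which the children of $v$ are those of $2v,2v+1$ that are at most $q$. Let $j_v$ be the number of children, and set $\kappa_v=\kappa(v/q)^{1/4}$.
2. Split the coordinates of $x$ into blocks $x_v$ of size $s+1-j_v$, padding with zeros. The sizes add up to $qs+1\ge n$.
3. Put $z_1=1$ and introduce variables $z_2,\dots,z_q$.
4. Choose $U_v\subset\mathbb S^{s-j_v}$ of mesh $\kappa_0$ and $W_v\subset\mathbb S^{j_v}$ of mesh $\kappa_v$. Impose
$$
|w_0|\langle u,x_v\rangle+\sum_{v'\text{ child of }v}|w_{v'}|\,z_{v'}\le z_v\qquad(u\in U_v,\ w\in W_v).
$$
If the block is empty ($s=1$, $j_v=2$), omit the first term and take $W_v\subset\mathbb S^1$.

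The *folded version of depth $p$* takes $s=1$ and $q=d$. Each node then has exactly two inputs, each a coordinate of $x$ or the variable of a child. We replace step 4 by (3), with these inputs as $y_0$ and with $z=z_v$. For $M$ we use the least even $M_v\ge4$ with $M_v^p\ge4/\kappa_v$.

**Lemma 4.** *Algorithm 1 produces a cover with $d+q$ variables in total, and its folded version produces one with $2pd$. In both cases*
$$1+\varepsilon(\mathcal T)^2\le(1+\kappa_0^2)\exp(4\kappa^2).$$

*Proof.* The variable counts are $n+q-1$ and $n+(d-1)+2(p-1)d$. Let $r_v$ be the norm of the coordinates of $x$ assigned to the subtree at $v$. If $\|x\|\le1$, the choice $z_v=r_v$ for $v\ge2$ is feasible, by Cauchy–Schwarz or by Lemma 3.

Now take any feasible point. Working up from the leaves, we get $z_v\ge0$ and
$$
(1+\kappa_v^2)\,z_v^2\ \ge\ \frac{\|x_v\|^2}{1+\kappa_0^2}+\sum_{v'\text{ child of }v}z_{v'}^2 .
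$$
In the first version this follows from the two mesh conditions. In the folded version it follows from Lemma 3, since $\tan(\pi/M_v^p)\le4/M_v^p\le\kappa_v$.

By induction, $r_v^2\le(1+\kappa_0^2)\Lambda_vz_v^2$, where $\Lambda_v$ is the largest product of the factors $1+\kappa_u^2$ along a downward path from $v$. Labels at least double along such a path. Hence $\log\Lambda_1\le\kappa^2\sum_{i\ge0}2^{-i/2}\le4\kappa^2$. ∎

## 3 Convergence of $\mathcal P(\mathcal T)$ to $\mathcal P$

Let $E(n,k,N)$ be the infimum of $\varepsilon(\mathcal T)$ over covers with $k$ auxiliary variables and $N$ constraints. By Lemma 1, this is the minimax value of $\|x^*(\mathcal T)-x^*\|$. It is nonincreasing in $k$ and $N$. Our main result is the following.

**Theorem 1.** *Let $\alpha$ be a positive integer or the reciprocal of one. Put*
$$m=\lceil\alpha d\rceil,\qquad V=m+\max(m,d).$$

*(a) For every $N\ge160^{\max(1,1/\alpha)}m$, there is a cover with $V$ variables in total and at most $N$ constraints such that every instance satisfies*
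$$\|x^*(\mathcal T)-x^*\|\le320^{\max(1,\alpha)}\Bigl(\frac mN\Bigr)^{\alpha}.$$

*(b) For any $k\ge0$, put $\mu=\min\{k+1,\lfloor(n+k)/2\rfloor\}$. Then for $N\ge\mu$,*
$$E(n,k,N)\ge\Bigl(\frac{\mu}{eN}\Bigr)^{\mu/d}.$$

*(c) Consequently, $E(n,k,N)=O(N^{-\alpha})$ as $N\to\infty$ if and only if $n+k\ge V$. If $\alpha d$ is an integer, the bound in (a) is optimal up to the factor $(320e)^{\max(1,\alpha)}$, uniformly in $n$ and $N$.*

*Proof.* (a) We use Algorithm 1 with $\kappa_0=\kappa\le1/2$. Lemma 4 gives $\varepsilon(\mathcal T)^2\le\exp(5\kappa^2)-1\le10\kappa^2$, so $\varepsilon(\mathcal T)\le4\kappa$. We also use $\sum_{v\le q}(q/v)^{1/2}\le2q$.

For $\alpha=1/s$, take $q=m$ and point sets satisfying (2). Node $v$ has at most $4(10/\kappa)^s(q/v)^{1/2}$ constraints. The total is at most $8m(10/\kappa)^s$. Choose $\kappa=10(8m/N)^{1/s}$.

For $\alpha=p\ge2$, take the folded version of depth $p$. Here
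$$M_v+3\le7(4/\kappa_v)^{1/p}\le28\kappa^{-1/p}(d/v)^{1/2},$$
so the total is at most $56m\kappa^{-1/p}$. Choose $\kappa=(56m/N)^p$.

In both cases the assumption on $N$ gives $\kappa\le1/2$, and Lemma 1 gives the bound.

(b) Let $\delta=\delta(\mathcal T)$ be the largest value of $\|x-\nu\|$, where $x\in\partial\mathcal T$ and $\nu$ is a unit outer normal at $x$. Since $\mathbb B\subseteq\mathcal T$, we have $\langle x,\nu\rangle\ge1$. Therefore
$$\delta(\mathcal T)\le\varepsilon(\mathcal T). \tag{4}$$
We prove the lower bound for $\delta$, and may assume $\delta<1$.

A cap of angular radius $\rho<\pi/2$ occupies at most the fraction $\frac12\sin^d\rho$ of $\mathbb S^d$. To see this, substitute $\sin\theta=u\sin\rho$ in $\int_0^\rho\sin^{d-1}\theta\,d\theta$. The radial projection of a facet of $\mathcal T$ lies in a cap with $\sin\rho=\delta$. So does the set of unit normals at a vertex. Each of these two families covers the sphere. Hence $\mathcal T$ has at least $2\delta^{-d}$ facets and at least $2\delta^{-d}$ vertices.

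We bound the facets from above as in [5, Lemma 5]. By Farkas' lemma, $\mathcal T$ is described by one inequality for each extreme ray of $\{\beta\ge0:\beta^TH=0\}$. Such a ray is determined by its support, which has at most $k+1$ elements. So there are at most $\sum_{j\le k+1}\binom Nj$ facets.

For the vertices, let $P=\{(x,z):Gx+Hz\le h\}$. Since $\mathcal T$ is bounded, $x$ is constant on any line in $P$, and we may factor such lines out. Every vertex of $\mathcal T$ is then the image of a vertex of $P$. One further inequality cuts $P$ down to a polytope that keeps all these vertices. If its dimension is $D\le n+k$, the Upper Bound Theorem [11] bounds its number of vertices by
$$
\binom{N+1-\lceil D/2\rceil}{\lfloor D/2\rfloor}+\binom{N-\lfloor D/2\rfloor}{\lceil D/2\rceil-1}\le2\sum_{j\le\lfloor(n+k)/2\rfloor}\binom Nj .
$$
The two counts together give $\delta^{-d}\le\sum_{j\le\mu}\binom Nj\le(eN/\mu)^\mu$.

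(c) If $n+k<V$, then $\mu\le m-1<\alpha d$, and (b) excludes the rate $N^{-\alpha}$. If $n+k=V$, then $\mu=m$. The remaining claims follow by comparing (a) and (b). ∎

*Remark.* The lower bounds on $\delta$ do not rely on degenerate instances. Take $A=I$ and $K=\mathbb R^n$, and suppose that the solution error is at most $\epsilon<1$ whenever $\|a\|=2$. Then $\mathcal T$ lies in the interior of $2\mathbb B$. Given $x,\nu$ as above, choose $\tau>0$ so that $a=x+\tau\nu$ has norm $2$. Then $x^*(\mathcal T)=x$ and $x^*=a/2$. Both $x$ and $\tau\nu$ are thus within $\epsilon$ of the unit vector $a/2$, which gives $\delta\le3\epsilon$.

The case $k=0$ supplies the missing rate in [2, Theorem 1].

**Theorem 2.** *Let $\mathcal T_N$ be cut out by the tangent planes at the image under $\Phi_d$ of a $(t,\ell,d)$-net in base $\eta$, with $N=\eta^\ell\ge\eta^t(14\eta d)^d$. Then*
$$
(eN)^{-1/d}\le\max_{\text{instances}}\|x^*(\mathcal T_N)-x^*\|\le28\eta d\,(\eta^t/N)^{1/d}.
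$$

*Proof.* The tangent planes at a set of mesh $\kappa$ form a cover of error at most $\kappa$. Apply Lemmas 1 and 2, and Theorem 1(b) with $k=0$. ∎

For $k+1\le d$, Theorem 1(b) suggests that the best exponent is $(k+1)/d$. We show next that this fails whenever $k+1$ does not divide $d$. The obstruction comes from the following fact about subspaces.

**Lemma 5.** *Let $k\ge1$ and $s=\lfloor d/(k+1)\rfloor$. There is $c=c(d,k)>0$ with the following property. Let $Y$ be a $d$-dimensional subspace of $\{y\in\mathbb R^{d+k+1}:\sum_iy_i=0\}$, and let $0<\tau\le1$. Then the points of the unit ball of $Y$ with at most $k$ coordinates below $-\tau$ have volume at least $c\tau^s$.*

*Proof.* The subspaces form a compact set. It suffices to find a constant that works for all $Y$ near a given $Y_0$.

Suppose first that some vector of $Y_0$ has at least $d+1$ positive coordinates. This persists on a ball of fixed radius inside the unit ball of every nearby $Y$, and the claim follows.

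Suppose now that there is no such vector. Choose a set $F$ of $d$ coordinates that parametrize $Y_0$. Every nearby $Y$ is given by
$$y_i=-\sum_{j\in F}L_{ij}y_j\qquad(i\notin F),$$
where $L$ is close to the matrix $L^0$ of $Y_0$. The columns of $L^0$ sum to $1$.

If $L^0_{ij}<0$, take $y_j=1$ and the other coordinates in $F$ small and positive. If column $j$ has two positive entries, do the same with $y_j=-1$. Either choice produces $d+1$ positive coordinates, which is excluded. So every column of $L^0$ is a standard basis vector.

The indices therefore split into classes $S_0,\dots,S_k$, each with one index outside $F$, and $Y_0$ consists of the vectors that sum to zero on each class. Let $S_0$ be a smallest class. Write $F_0=F\cap S_0$, $F_1=F\setminus S_0$ and $S_0\setminus F=\{i_0\}$. Then $|F_0|\le s$.

Let $I$ consist of one index from each of $S_1,\dots,S_k$. Let $v^I\in Y_0$ be the vector that is $0$ on $S_0$ and $1$ outside $S_0\cup I$. By symmetry within the classes, the average of $v^I$ over all $I$ is zero. Given $Y$, put $g(y)=\sum_{j\in F_1}L_{i_0j}y_j$. We can thus choose $I$ with $g(v^I)\le0$.

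Consider the points $y\in Y$ satisfying
$$
|y_j|\le\frac{\tau}{4d}\ \ (j\in F_0),\qquad|y_j-v^I_j|\le\frac1{4d}\ \ (j\in F_1),\qquad g(y)\le0 .
$$
In the coordinates $F$, they fill at least half of a box of volume $(2d)^{-d}\tau^{|F_0|}$. If $L$ is close enough to $L^0$, independently of $\tau$, their coordinates outside $S_0\cup I$ are positive. Their coordinates in $S_0$ are at least $-\tau$, since $y_{i_0}\ge-\sum_{j\in F_0}|L_{i_0j}||y_j|$. Only the $k$ coordinates in $I$ can be below $-\tau$. These points are uniformly bounded, so shrinking them by a fixed factor completes the proof. ∎

**Theorem 3.** *For $n\ge2$ and $k\ge1$, there is $c=c(n,k)>0$ such that*
$$E(n,k,N)\ge c\,N^{-k/\lceil kd/(k+1)\rceil}.$$

*Proof.* As in Seidel's proof of the asymptotic Upper Bound Theorem [12], we charge a vertex to a face on which it maximizes a linear function. Here we use faces of codimension $k$, and we average over the linear functions of $x$.

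Let $s=\lfloor d/(k+1)\rfloor$, so that $d-s=\lceil kd/(k+1)\rceil$. By (4) it suffices to bound $\delta=\delta(\mathcal T)$, and we may assume $\delta\le1/4$.

*Step 1: bases.* Write the lifted polyhedron as $P=\{w\in\mathbb R^{n+k}:\langle g_i,w\rangle\le h_i\}$. Adding at most $k$ inequalities removes its lines without changing $\mathcal T$. Increase the $h_i$ by small generic amounts to obtain $P'$. Each vertex of $P'$ has a set $J$ of exactly $n+k$ tight rows, which we call a basis. For a small enough perturbation, $J$ also defines a vertex of $P$. Let $x_J\in\mathcal T$ be its projection.

Define linear forms $\beta_i^J$ on $\mathbb R^n$ by $(u,0)=\sum_{i\in J}\beta_i^J(u)g_i$. For $I\subset J$ with $|I|=k$, put
$$
\Gamma_J=\{u:\beta^J_i(u)\ge0\text{ for }i\in J\},\qquad
\Gamma_{J,I}=\{u:\beta^J_i(u)\ge0\text{ for }i\in J\setminus I\}.
$$
The vectors in $\Gamma_J$ are outer normals of $\mathcal T$ at $x_J$.

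To break ties, fix $\xi\in\operatorname{cone}\{g_i\}$ whose coefficients in every basis are all nonzero. This is possible because the cone has full dimension. Call $J$ *good* if $\xi$ has a positive coefficient at every $i\in J$ for which $\beta_i^J$ vanishes identically.

The cones $\Gamma_J$ with $J$ good cover $\mathbb R^n$. Indeed, $(u,0)\in\operatorname{cone}\{g_i\}$ because $\mathcal T$ is bounded. So for $t>0$, the linear function $(u,0)+t\xi$ attains its maximum on $P'$ at a vertex. Some basis $J$ is optimal along a sequence $t\downarrow0$. This basis is good, and $u\in\Gamma_J$.

For fixed $I$, the cones $\Gamma_{J,I}$ with $J\supset I$ good are disjoint up to null sets. To see this, let $u\in\Gamma_{J,I}$ avoid the kernels of all the nonzero forms. For all small $t>0$, the coefficients of $(u,0)+t\xi$ on $J\setminus I$ are positive. The vertex of $J$ is then the unique maximizer on the face of $P'$ where the rows $I$ are tight. This determines $J$. Consequently,
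$$
\sum_{J\text{ good}}\ \sum_{I}\operatorname{vol}(\Gamma_{J,I}\cap8\mathbb B)\le\binom{N+k}{k}8^n\operatorname{vol}(\mathbb B). \tag{5}
$$

*Step 2: a local estimate.* We claim that every basis satisfies
$$
\sum_I\operatorname{vol}(\Gamma_{J,I}\cap8\mathbb B)\ge c\,\delta^{s-d}\operatorname{vol}(\Gamma_J\cap\mathbb B). \tag{6}
$$
Assume that $\Gamma_J$ has nonempty interior, and fix a unit vector $\nu\in\Gamma_J$. All unit vectors of $\Gamma_J$ are within $\delta$ of $x_J$, and so within $2\delta$ of $\nu$. Let $\mathcal H=\{u:\langle\nu,u\rangle=1\}$. The section $\Pi=\Gamma_J\cap\mathcal H$ is then a $d$-dimensional polytope within distance $3\delta$ of $\nu$.

On $\mathcal H$, replace each identically zero $\beta_i^J$ by the constant $1$. Let $o$ maximize $\prod_{i\in J}\beta_i^J$ on $\Pi$. It is an interior point. Set
$$y_i(u)=\beta_i^J(u)/\beta_i^J(o)-1 .$$
Stationarity at $o$ gives $\sum_iy_i\equiv0$. The affine map $y$ is injective because $\Pi$ is bounded. It identifies $\mathcal H$ with a subspace $Y$ as in Lemma 5, and $\Pi$ with $\{y\in Y:y_i\ge-1\text{ for all }i\}$. This set contains the unit ball of $Y$ and lies in the ball of radius $2(n+k)$.

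Apply Lemma 5 with $\tau=\delta$, and dilate the resulting set by $1/\delta$. We obtain a set
$$
Z\subseteq o+\delta^{-1}(\Pi-o)\subseteq8\mathbb B,\qquad \operatorname{vol}_d(Z)\ge c\,\delta^{s-d}\operatorname{vol}_d(\Pi).
$$
At each point of $Z$, at most $k$ of the $\beta_i^J$ are negative. The cone with apex $0$ and base $Z$ thus lies in $\bigcup_I\Gamma_{J,I}\cap8\mathbb B$. The cone with base $\Pi$ contains $\Gamma_J\cap\mathbb B$. Both cones have height $1$, which proves (6).

*Step 3: summation.* Sum (6) over the good bases. Since their cones cover $\mathbb R^n$, (5) gives $c\,\delta^{s-d}\le8^n\binom{N+k}k$. The theorem follows. ∎

Finally, we let the dimension grow while the accuracy stays fixed.

**Theorem 4.** *Fix $\varepsilon>0$ and let $k=k(n)=o(n)$. Let $N_{\min}$ be the least number of constraints in a cover with $k$ auxiliary variables and error at most $\varepsilon$. As $n\to\infty$,*
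$$
\log\frac{N_{\min}}{k+1}=(1+o(1))\,\frac{n}{2(k+1)}\log\Bigl(1+\frac1{\varepsilon^2}\Bigr).
$$

*Proof.* Put $q=k+1$. A point $x$ on a facet with unit normal $\nu$ satisfies $\langle x,\nu\rangle\ge1$ and $\|x\|^2\le1+\varepsilon^2$. So it makes an angle of at most $\arctan\varepsilon$ with $\nu$. The cap estimate and the facet count in the proof of Theorem 1(b) give
$$(1+\varepsilon^{-2})^{d/2}\le\sum_{j\le q}\binom Nj .$$
The sum is at most $2^N$, so $N\ge q$ for large $n$. It is then at most $(eN/q)^q$, which gives the lower bound.

For the upper bound, fix $0<\kappa_0<\varepsilon$, and then $0<\kappa\le1$ with $(1+\kappa_0^2)\exp(4\kappa^2)\le1+\varepsilon^2$. Run Algorithm 1 with $s=\lceil d/q\rceil$, which tends to infinity. By Lemma 4 the error is at most $\varepsilon$.

Wyner [14] proved that, for fixed $0<\rho<\pi/2$, the sphere $\mathbb S^j$ can be covered by $(\sin\rho)^{-(1+o(1))j}$ caps of angular radius $\rho$. We may therefore take $|U_v|\le(1+\kappa_0^{-2})^{(1/2+o(1))s}$. By (2), we may also take $\sum_v|W_v|\le4q(10/\kappa)^2$. Hence
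$$\log(N/q)\le(\tfrac12+o(1))\,s\log(1+\kappa_0^{-2}).$$
Now let $\kappa_0\uparrow\varepsilon$. ∎

## 4 Comparison of Rates

Table 1 lists worst-case errors of the minimizer for fixed $n$. Each order is optimal for the stated number of variables.

| Scheme | Total variables | Error with $N$ constraints |
|---|---|---|
| Tangent planes at a net [2], $t$ fixed | $n$ | $N^{-1/(n-1)}$ |
| Algorithm 1, one auxiliary variable | $n+1$ | $N^{-1/\lfloor n/2\rfloor}$ |
| Algorithm 1, $k+1$ divides $n-1$ | $n+k$ | $N^{-(k+1)/(n-1)}$ |
| Algorithm 1, $k\ge1$ and $k+1$ divides $n$ | $n+k$ | $N^{-(k+1)/n}$ |
| Tower of polygons [3, 13] | $2(n-1)$ | $N^{-1}$ |
| Algorithm 1, folded, depth $p$ | $2p(n-1)$ | $N^{-p}$ |

*Table 1. The lower bounds in the second and fourth rows come from Theorem 3. The others come from Theorem 1(b).*

Since the constants in Theorem 1 are uniform, the theorem also contains the size bound of [3]. Taking $p=\lceil\log_2(1/\varepsilon)\rceil$ and $N=640pd$ gives error at most $\varepsilon$ with size $O(n\log(1/\varepsilon))$.

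For large problems, far fewer variables suffice. The constructions of [3, 13] add at least $n-2$ variables. By Theorem 4, any fixed accuracy can be reached with $\lceil n/\sqrt{\log n}\rceil$ auxiliary variables and $n^{1+o(1)}$ constraints. With a budget of $n^{1+\gamma}$ constraints, for fixed $\gamma>0$, the least number of auxiliary variables is
$$
(1+o(1))\,\frac{\log(1+\varepsilon^{-2})}{2\gamma}\cdot\frac n{\log n}.
$$
With no auxiliary variables, as in [2], the number of constraints must be exponential in $n$.

## 5 Discussion and Future Work

We have replaced the qualitative convergence theorem of [2] by a sharp rate. We have also found the exact number of variables needed for every integer or reciprocal-integer exponent.

The upper bounds extend to several ellipsoids, again without a constraint qualification, if each is given its own cover. When the two minimizers differ, the segment in Lemma 1 must leave one of the ellipsoids at $x^*$. The bound then holds in the coordinates of that ellipsoid.

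We have not determined the best exponent for every pair $(n,k)$. Theorem 1 places it between $\mu/(2d)$ and $\mu/d$. Two small open cases are $(n,k)=(5,2)$, where it lies in $[\frac12,\frac23]$, and $(n,k)=(3,3)$, where it lies in $[1,\frac32]$. Our results concern the size and accuracy of the QP. How the new formulations affect the running time of operator splitting solvers remains to be tested.
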